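# A Subspace Search Method with Almost Linear, Condition-Free Work for Block Diagonally Dominant Quadratic Programs with Blocks of Subpolynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multilevel subspace search method is developed for convex quadratic programs with box constraints whose Hessian is block diagonally dominant, up to a given block scaling and a given positive semidefinite term of low rank. Let the dominant part have $m$ blocks, not counting zero blocks off the diagonal, and let the block size and the rank be at most $d$. With high probability, relative accuracy $\varepsilon$ in the objective is reached in
$$m\,d^{O(1)}\exp\Big(O\big(\sqrt{\log m\,\log(d\log m)}\,\big)\Big)\log(2/\varepsilon)$$
operations of exact real arithmetic. This is $m^{1+o(1)}\log(2/\varepsilon)$ for all $d=m^{o(1)}$. No condition number enters, and the Hessian may be singular. The boxes may be replaced by compact convex sets with easily evaluated self-concordant barriers and known analytic centers.

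*Key words:* Subspace search method, Quadratic programming, Block diagonal dominance, Multilevel method, Complexity

## 1. Introduction

We study the problem
$$\min\ f(x)=\tfrac12x^THx+b^Tx\quad\text{s.t.}\quad x\in\Omega, \tag{1.1}$$
where $H$ is symmetric positive semidefinite and $\Omega=\{x\in R^n: l\le x\le u\}$ with $l<u$. The vector $x$ is divided into blocks $x_1,\dots,x_t$. We write $x^*$ for a solution and $f^*=f(x^*)$. A symmetric matrix $B$ with $d\times d$ blocks is called *block diagonally dominant* if
$$\lambda_{\min}(B_{ii})\ge\sum_{j\ne i}\|B_{ij}\|_2,\qquad i=1,\dots,t. \tag{1.2}$$
Such Hessians occur when vector unknowns at the nodes of a network are coupled by springs, possibly through rotations. Examples are vector valued obstacle problems and multiclass labelling on graphs.

Wei [18] proposed to solve (1.1) through small independent subproblems, one for each block. He proved convergence for M-matrices and block diagonally dominant matrices, and tested the method on diagonal matrices with a term of rank one added. No estimate of the work was given. This leaves the question whether small subproblems can solve (1.1) at about the cost of reading the data.

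Several special cases are understood. Without constraints and for fixed $d$, Kyng, Lee, Peng, Sachdeva and Spielman [11] solve block diagonally dominant systems in nearly linear time. For $d=1$, Chen, Peng and Wang [5] obtain nearly linear time for graph Laplacians with nonnegativity constraints. Also for $d=1$, an approximate box constrained solver is given in [7], and an interior point method with $\tilde O(n^{1/3})$ iterations for M-matrices in [17]. Programs of small treewidth can be solved in nearly linear time as well [8, 9].

The methods of [5, 17] rely on the compression of convex functions of one variable, or on the nonnegativity of an inverse matrix. Neither tool is available for blocks. For $d\ge2$ and a general sparsity pattern, the best published bounds known to us are the general ones [13]. Accelerated gradient projection takes a number of iterations proportional to the square root of the condition number. An interior point method solves about $\sqrt n$ linear systems.

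Here we treat all Hessians given in the form
$$H=E^TBE+V^TV. \tag{1.3}$$
The matrix $B$ satisfies (1.2), $E=\mathrm{diag}(E_1,\dots,E_t)$ and $V=(V_1,\dots,V_t)$. The $E_i$ and $V_i$ are arbitrary $d\times n_i$ matrices, where $n_i\le d$ is the dimension of $x_i$. Let $m\ge4$ be an upper bound for $t$ plus the number of nonzero off-diagonal blocks of $B$. We prove that, with probability at least $1-1/m$, a feasible point with $f(x)-f^*\le\varepsilon(\max_\Omega f-f^*)$ is found in
$$m\,d^{\,c}\exp\Big(c\sqrt{\log m\,\log(d\log m)}\Big)\log(2/\varepsilon) \tag{1.4}$$
operations, where $0<\varepsilon<1$ and $c$ is an absolute constant. The block size may grow with $m$, and the bound does not depend on the values of the data. For $d=1$ the dependence on $m$ in [5] is better than ours.

An operation means an exact arithmetic operation, comparison or square root, or the drawing of a uniform or normal random number. A singular value decomposition of order $d$ is counted as $d^{O(1)}$ operations. We make no claim about rounding errors or parallel time.

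The method groups the blocks into small clusters, these into clusters again, and so on. The optimal value of a cluster, as a function of its interface variable, is never represented. The next level receives only a vector and a norm. They are recomputed when the interface variable has travelled a fixed distance, and each recomputation is paid for by a decrease of a barrier function.

Several ingredients are known. Measuring interior point steps in a sum of local norms, with lazily updated gradients, is an idea of [4]. Recursive preconditioning follows [15]. The rooted forests in Lemma 3.5 are block versions of those in [12, 5], and the sampling in Lemma 3.7 follows [6, 14, 11]. Lemma 3.1(b) uses the barycentric spanners of [3]. The new part is Algorithm B with its analysis in Lemmas 3.2 and 3.3. It shows that one fixed hierarchy of preconditioners for $H$ serves for all block separable constraints of the kind considered here.

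The algorithm is derived in Section 2. Section 3 contains the convergence and work estimates, followed by examples.

## 2. Derivation of the Algorithm

We allow more general constraints than boxes. Self-concordant barriers are defined as in [13].

**Assumption.** $\Omega=X_1\times\dots\times X_t$, where $X_i\subset R^{n_i}$ is compact and convex with nonempty interior. Each $X_i$ has a self-concordant barrier $\phi_i$ with parameter $\nu=2d$, whose gradient and Hessian cost $d^{O(1)}$ operations. We are given the minimizer $x^0$ of $\phi=\sum_i\phi_i$, a bound for $\|x\|$ on $\Omega$, and a number $G>0$ with $f(x^0)-f^*\le G$.

For a box we use the logarithmic barrier, $x^0=(l+u)/2$, and
$$G=\tfrac12\sum_{j=1}^n|(Hx^0+b)_j|\,(u-l)_j\le\max_\Omega f-f^*. \tag{2.1}$$
If this sum is zero, then $x^0$ is optimal.

Let $c_0$ be a sufficiently large integer constant, and put
$$M=(d+1)m,\quad L=\lceil\log_2M\rceil,\quad \Gamma=c_0d^2L^4,\quad \sigma=\big\lceil\Gamma e^{\sqrt{\ln M\ln\Gamma}}\big\rceil,\quad k=\Gamma\sigma. \tag{2.2}$$

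A *form* will mean a positive semidefinite quadratic form in blocks of dimension at most $2d$. A *reduction* of a form $Q(x)$ consists of

- a partition of its blocks into nonempty *clusters* $S$ of at most $k$ blocks;
- for each cluster, an auxiliary block $y_S$ and a form $Q_S(x_S,y_S)$ such that $Q_S(0,\cdot)$ is positive definite;
- a *coarse form* $Q'(y)$ in the auxiliary blocks.

We require that $\tilde Q(x,y)=\sum_SQ_S(x_S,y_S)+Q'(y)$ satisfy
$$Q(x)\le\min_y\tilde Q(x,y)\le k\,Q(x)\quad\text{for all }x. \tag{2.3}$$

Let $1\le m_0\le M$ and $m_\ell=m_0/\sigma^\ell$, and let $h$ be the first index with $m_h\le k$. A *hierarchy of size $m_0$* for $Q_0$ is a sequence $Q_0,\dots,Q_h$ in which $Q_{\ell+1}$ is the coarse form of a given reduction of $Q_\ell$. The form $Q_\ell$ must have at most $m_\ell$ blocks, and its gradient must cost $m_\ell d^{O(1)}$ operations. Since $\sigma^h\le M$, we have $h\le\sqrt{\ln M/\ln\Gamma}$, and hence
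$$\Gamma^h\le\sigma. \tag{2.4}$$
Hierarchies are constructed in Section 3. Assume for now that one of size $M$ is given for $x^THx$, and put $\rho=1/(12\Gamma^h)$.

On every level we solve a *search problem* of the following kind. We are given a quadratic function $q$ with quadratic part $\frac12Q_\ell$, and a starting point $x$. Each block $i$ has a *model* $(g_i,N_i)$, consisting of a vector and a Euclidean norm. It also has a counter $\lambda_i$, initially zero. Two actions are possible.

- A *move* replaces $x$ by $x+z$ and adds $N_i(z_i)$ to each $\lambda_i$. It is allowed if $\lambda_i<\rho$ and $N_i(z_i)\le\rho$ whenever $z_i\ne0$.
- A *refresh* of block $i$ is allowed if $\lambda_i\ge\rho$. It resets $\lambda_i$ to zero, and the caller supplies a new model for that block. The new model may depend in any way on the past.

Thus $\lambda_i<2\rho$ at all times. The *length* of a move is $\sum_iN_i(z_i)$, and its *gain* is
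$$q(x)-q(x+z)-\sum_ig_i^Tz_i-2\rho\sum_iN_i(z_i). \tag{2.5}$$
The problem is *bounded* if every refresh is answered in finite time and the total gains of all allowed finite sequences of actions have a common upper bound. The aim is to reach a *$\theta$-stationary* point. This means that, with the current models,
$$|(\nabla q(x)+g)^Tz|\le\theta\Big(\sum_iN_i(z_i)+\sqrt{m_\ell\,Q_\ell(z)}\Big)\quad\text{for all }z. \tag{2.6}$$

Let $\ell<h$, $Q=Q_\ell$, and let $\bar x$ be the current point. Define
$$q_S(x_S,y_S)=\nabla_Sq(\bar x)^T(x_S-\bar x_S)+\tfrac12Q_S(x_S-\bar x_S,y_S),\qquad q'=\tfrac12Q',$$
and $\Delta(z,y)=\tilde Q(z,y)-Q(z)$. By (2.3), $\Delta$ is positive semidefinite. For all $x,y$ we have
$$q(x)=q(\bar x)+\sum_Sq_S(x_S,y_S)+q'(y)-\tfrac12\Delta(x-\bar x,y). \tag{2.7}$$
Dropping the last term gives a majorant of $q$ in which the clusters interact only through $y$.

A *step* $\zeta=(z,v)$ of a cluster $S$ adds $z$ to $x_S$, which is a move, and adds $v$ to $y_S$. It is measured in the norm
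$$\|\zeta\|_S=\sum_{i\in S}N_i(z_i)+\sqrt{Q_S(\zeta)}.$$
By Lemma 3.1 below, we can find a linear map $P_S$ and a Euclidean norm $N_S'$ such that $P_Sv$ is a step with second component $v$, and
$$2\|P_Sv\|_S\le N_S'(v)\le16d\,\|(z,v)\|_S\quad\text{for all }z,v. \tag{2.8}$$
The factor $16d$ is independent of the number of blocks in $S$. This matters because the factor is lost once on every level.

**Algorithm A** (search in one cluster $S$):

(i) Refresh every $i\in S$ with $\lambda_i\ge\rho$. Put $\gamma_S=\nabla q_S(x_S,y_S)+(g_S,0)$.

(ii) Among the steps $\zeta=(z,0)$ with $\|\zeta\|_S=\rho$, find one for which $-\gamma_S^T\zeta$ is at least half of its maximum. If $-\gamma_S^T\zeta\ge3\rho^2$, take this *search step* and return to (i).

(iii) Compute $P_S$ and $N_S'$, and put $g_S'=P_S^T\gamma_S$.

On exit, $\lambda_i<\rho$ for all $i\in S$, and
$$|\gamma_S^T(z,0)|\le6\rho\,\|(z,0)\|_S\quad\text{for all }z. \tag{2.9}$$

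The next level works with its own copy $y'$ of $y$. A *transfer* to $S$ is the step $P_S(y_S'-y_S)$, after which $y_S=y_S'$.

**Algorithm B** (search on level $\ell$):

(i) If $\ell=h$, regard all blocks as one cluster with no auxiliary block, and with $q_S=q$ and $Q_S=Q_h$. Run Algorithm A without its step (iii), and stop.

(ii) Put $\bar x=x$ and $y=0$, form the functions $q_S$, and run Algorithm A on every cluster.

(iii) Run Algorithm B on level $\ell+1$ for $q'$, starting at $y'=0$ with the models $(g_S',N_S')$. Answer each refresh of a coarse block $S$ by a transfer to $S$ followed by Algorithm A on $S$.

(iv) Make a transfer to every cluster. If $\Delta(x-\bar x,y)\le\rho^2m_{\ell+1}$, stop. Otherwise return to (ii).

One pass through (ii)–(iv) is called a *cycle*. The constraints enter only through the models on level 0.

**Algorithm C** (solution of (1.1)):

(i) Put $x=x^0$ and $\mu=G/(7dM)$.

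(ii) Run Algorithm B on level 0 for $q=f/\mu$, with all forms of the hierarchy divided by $\mu$. At the start, and at each refresh, block $i$ receives the model
$$g_i=\nabla\phi_i(x_i),\qquad N_i(z)=\big(z^T\nabla^2\phi_i(x_i)z\big)^{1/2}.$$

(iii) If $7dM\mu\le\varepsilon G$, stop. Otherwise halve $\mu$ and return to (ii).

## 3. Convergence Results

We first analyse the algorithms for a given hierarchy. We then construct a hierarchy for every matrix (1.3), after an arbitrarily small perturbation.

**Lemma 3.1.** *For any cluster $S$, each of the following takes $\sigma^{O(1)}$ operations:*

(a) *maximizing a linear function within a factor 2 over the unit ball of $\|\cdot\|_S$, or over its section $v=0$;*

(b) *finding $P_S$ and $N_S'$ that satisfy* (2.8).

*Proof.* The norm $\|\cdot\|_S$ is a sum of $a\le k+1$ Euclidean seminorms. Let $e(\zeta)$ be the square root of the sum of their squares. Then $e$ is a Euclidean norm and $e\le\|\cdot\|_S\le\sqrt a\,e$.

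(a) Unless the function vanishes, the task is equivalent to minimizing $\|\zeta\|_S$ within a factor 2 on the affine space where the function equals 1. Let $\zeta^0$ minimize $e$ on that space. The minimum sought is at least $e(\zeta^0)$, and it is attained within $e$-distance $\sqrt a\,e(\zeta^0)$ of $\zeta^0$. The objective is $\sqrt a$-Lipschitz with respect to $e$. Hence $O(a^2)$ projected subgradient steps give an error of at most $e(\zeta^0)$.

(b) Let $p\le2d$ be the dimension of $y_S$. Take an $e$-orthonormal basis of the $e$-orthogonal complement of $\{v=0\}$, and divide it by $\sqrt a$. This gives $\zeta^1,\dots,\zeta^p$ in the unit ball, whose second components form a nonsingular matrix $Y$.

For each $j$, apply (a) to the function $(z,v)\mapsto(Y^{-1}v)_j$. If a value of at least 2 is found, replace $\zeta^j$ by the vector found, and repeat. Each replacement at least doubles $|\det Y|$. By Hadamard's inequality in the quotient norm of $e$, this determinant can grow at most by the factor $a^{p/2}$. So after $O(p\log a)$ replacements we have $\|Y^{-1}v\|_\infty\le4\|(z,v)\|_S$ for all $z,v$. Put
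$$P_Sv=\sum_j(Y^{-1}v)_j\zeta^j,\qquad N_S'(v)=2\sqrt p\,\|Y^{-1}v\|_2 .$$
Then $2\|P_Sv\|_S\le2\|Y^{-1}v\|_1\le N_S'(v)\le2p\|Y^{-1}v\|_\infty$, which gives (2.8). ∎

**Lemma 3.2.** *Suppose that, in a cycle on level $\ell<h$, the coarse level has performed any allowed sequence of actions, with total gain $\mathcal G'$ and total length $\Lambda'$. Suppose that $J$ search steps have been taken on level $\ell$, and that a transfer is then made to every cluster with $y_S\ne y_S'$. Then all moves on level $\ell$ were allowed, and their total gain $\mathcal G$ and total length $\Lambda$ in this cycle satisfy*
$$\mathcal G\ge\mathcal G'+\rho^2J+\tfrac12\Delta(x-\bar x,y),\qquad \Lambda\le\Lambda'+\rho J. \tag{3.1}$$

*Proof.* Consider a transfer $\zeta=P_Sv$, and let $\lambda_S'<2\rho$ be the length travelled by the coarse block $S$ under its present model. By (2.8),
$$\|\zeta\|_S\le\tfrac12N_S'(v)\le\tfrac12\lambda_S'<\rho .$$
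Nothing in $S$ has changed since the last exit from Algorithm A, so the move is allowed. Search steps are allowed by step (i) of Algorithm A. The numbers $\lambda_S'$ of all transfers add up to $\Lambda'$, and this gives the bound on $\Lambda$.

To a step $\zeta=(z,v)$ of $S$ assign the value
$$\text{(decrease of }q_S)-g_S^Tz-2\rho\sum_{i\in S}N_i(z_i)=-\gamma_S^T\zeta-\tfrac12Q_S(\zeta)-2\rho\sum_{i\in S}N_i(z_i).$$
Since $\sqrt{Q_S(\zeta)}\le\rho$, this value is at least $-\gamma_S^T\zeta-2\rho\|\zeta\|_S$. It is therefore at least $\rho^2$ for a search step, and at least $-g_S'^Tv-2\rho\lambda_S'$ for a transfer. By (2.5), the latter bounds add up to $\mathcal G'+q'(y)$. By (2.7), $\mathcal G$ equals the sum of all assigned values, minus $q'(y)$, plus $\frac12\Delta(x-\bar x,y)$. This proves (3.1). ∎

**Lemma 3.3.** *Suppose that the search problem on level $\ell$ is bounded. Then Algorithm B stops, and its total gain $\mathcal G$ and total length $\Lambda$ have the following properties.*

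(a) *$\Lambda\le\mathcal G/\rho$. In particular $\mathcal G\ge0$, and there are at most $\mathcal G/\rho^2$ refreshes on level $\ell$.*

(b) *Apart from the answers to these refreshes, the work is at most $W_\ell(m_\ell+\mathcal G/\rho^2)$, where $W_\ell=3^{h-\ell}\sigma^{O(1)}$.*

(c) *The final point is $\theta_\ell$-stationary, where $\theta_\ell=6\rho\,\Gamma^{h-\ell}$.*

*Proof.* We use downward induction on $\ell$. For $\ell=h$, every search step has gain at least $\rho^2$ and length at most $\rho$. Termination, (a) and (b) follow, and (c) follows from (2.9).

Let $\ell<h$. Suppose that one run of Algorithm A did not stop. Then $J$ would grow without bound while $\mathcal G'$ stayed fixed. Making the outstanding transfers to the other clusters, we would obtain arbitrarily large gains by (3.1), a contradiction. Hence every coarse refresh is answered. By (3.1), $\mathcal G'$ is also bounded above in each cycle. So the coarse problem is bounded, and the induction hypothesis applies to it.

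It follows that every cycle ends, with $\mathcal G'\ge0$. By (3.1) and step (iv), every cycle except the last has gain at least $\rho^2m_{\ell+1}/2$. Therefore the algorithm stops.

(a) The length of a cycle is at most $\Lambda'+\rho J\le(\mathcal G'+\rho^2J)/\rho$. By (3.1), this is at most its gain divided by $\rho$. Each refresh requires a length of at least $\rho$.

(b) Let $\rho^2U$ be the gain of a cycle. Its search steps and coarse refreshes together number at most $J+\mathcal G'/\rho^2\le U$. By Lemma 3.1, there is $w=\sigma^{O(1)}$ such that the cycle costs at most
$$w(m_\ell+U)+W_{\ell+1}(m_{\ell+1}+U).$$
In every cycle except the last, $m_{\ell+1}\le2U$ and $m_\ell\le2\sigma U$. Summing over the cycles, we may take $W_\ell=3W_{\ell+1}+3\sigma w$.

(c) Consider the last cycle, and write $Q=Q_\ell$, $m'=m_{\ell+1}$ and $\theta'=\theta_{\ell+1}\ge6\rho$. Given $z$, use (2.3) to choose $v$ with $\tilde Q(z,v)\le kQ(z)$, and put $\zeta_S=(z_S,v_S)$. Let $\gamma_S$ be as at the last exit from Algorithm A, and let $\zeta_S^0$ be the final transfer. We differentiate (2.7) in the direction $(z,v)$. With square brackets denoting bilinear forms, this gives
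$$\begin{aligned}(\nabla q(x)+g)^Tz={}&\sum_S\gamma_S^T(\zeta_S-P_Sv_S)+\sum_SQ_S[\zeta_S^0,\zeta_S]\\&+(\nabla q'(y)+g')^Tv-\Delta[(x-\bar x,y),(z,v)].\end{aligned} \tag{3.2}$$

Put $\Sigma=\sum_S\|\zeta_S\|_S$. We bound the four terms in absolute value.

- The step $\zeta_S-P_Sv_S$ has second component zero. By (2.9) and (2.8), the first term is at most $6\rho(1+8d)\Sigma$.
- Since $\|\zeta_S^0\|_S\le\rho$, the second is at most $\rho\Sigma$.
- By the induction hypothesis and (2.8), the third is at most $\theta'\big(16d\,\Sigma+\sqrt{m'Q'(v)}\big)$.
- By the Cauchy–Schwarz inequality for $\Delta$ and the stopping test, the fourth is at most $\rho\sqrt{m'kQ(z)}$.

There are at most $m'$ clusters, and $m'k=\Gamma m_\ell$. Hence
$$\sum_S\sqrt{Q_S(\zeta_S)}+\sqrt{m'Q'(v)}\le\sqrt{2m'\tilde Q(z,v)}\le\sqrt{2\Gamma m_\ell Q(z)} .$$
Altogether, (3.2) is bounded in absolute value by
$$26d\,\theta'\sum_iN_i(z_i)+38d\,\theta'\sqrt{\Gamma m_\ell Q(z)} .$$
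For $c_0\ge38^2$ we have $38d\sqrt\Gamma\le\Gamma$. So (2.6) holds with $\theta=\Gamma\theta'$. ∎

**Theorem 3.4.** *Suppose that the Assumption holds, that $0<\varepsilon<1$, and that a hierarchy of size $M$ for $x^THx$ is given. Then Algorithm C stops after $M\sigma^{O(1)}\log(2/\varepsilon)$ operations at a point $x\in\Omega$ with $f(x)-f^*\le\varepsilon G$.*

*Proof.* We use three facts from [13, Section 4.2 and Theorems 4.1.5, 4.1.8]. Let $a$ be interior to $X_i$, and let $(g,N)$ be the model at $a$.

First, if $N(z)\le\frac12$, then $a+z$ is interior and
$$\phi_i(a+z)\le\phi_i(a)+g^Tz+N(z)^2. \tag{3.3}$$
Second, $|g^Tz|\le\sqrt\nu\,N(z)$ for all $z$. Third [13, Theorem 4.2.7], if a vector $p$ is such that $p+g$ has dual norm at most $\frac12$, then $p^T(a-\xi)\le\nu+\sqrt\nu+\frac12$ for all $\xi\in X_i$. Maximizing over these $p$ gives
$$g^T(\xi-a)+\tfrac12N(\xi-a)\le\nu+\sqrt\nu+\tfrac12,\qquad \xi\in X_i. \tag{3.4}$$

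Let $a_i$ be the point at which the current model of block $i$ was computed. Since $N_i(x_i-a_i)\le\lambda_i<2\rho\le\frac16$, every allowed sequence of actions stays in the interior of $\Omega$. Moreover, the quadratic term of (3.3) for $z=x_i-a_i$ is at most $2\rho\lambda_i$. Define
$$\Psi_\mu(x)=\frac{f(x)-f^*}{\mu}+\phi(x)-\phi(x^0)\ge0 .$$
We apply (3.3) to each block, once for each model that it has held, and compare with (2.5). This shows that the total gain never exceeds the decrease of $\Psi_\mu$. So the search problem is bounded, and Lemma 3.3 applies with $\theta_0=\frac12$.

At the end of step (ii), put $z=x^*-x$ and $Q(z)=z^THz/\mu$. By (2.6),
$$\frac{f(x)-f^*}\mu=-\nabla q(x)^Tz-\tfrac12Q(z)\le\sum_i\Big(g_i^Tz_i+\tfrac12N_i(z_i)\Big)+\tfrac12\sqrt{MQ(z)}-\tfrac12Q(z).$$
The last two terms together are at most $M/8$. Write $z_i=(x_i^*-a_i)+(a_i-x_i)$. By (3.4), the $i$-th summand is at most $\nu+\frac76(\sqrt\nu+\frac12)\le3\nu=6d$. Therefore
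$$f(x)-f^*\le7dM\mu, \tag{3.5}$$
which gives the asserted accuracy.

Step (ii) is executed $O(\log(2/\varepsilon))$ times. Initially $\Psi_\mu\le7dM$. By (3.5), each halving of $\mu$ increases $\Psi_\mu$ by at most $7dM$. So the gains of all executions add up to $O(dM\log(2/\varepsilon))$. By (2.4), $3^h$ and $\rho^{-2}$ are $\sigma^{O(1)}$, and so is $d$. The operation count now follows from Lemma 3.3(a) and (b). ∎

It remains to construct hierarchies. A *graph form* is
$$K(x)=\sum_{e=(i,j)}w_e\|x_i-O_ex_j\|^2+\sum_ix_i^TD_ix_i,\qquad x_i\in R^d,$$
where the edges form a connected multigraph, $w_e>0$, the $O_e$ are orthogonal, and the $D_i$ are positive definite. Loops are absorbed into the $D_i$. The *size* of $K$ is its number of vertices plus its number of edges. We identify forms with their matrices.

If $K$ has $\tau$ vertices, a *sparsifier* of $K$ is a graph form $\bar K$ on these vertices, of size at most $c_1\tau dL^2$, with $K\le\bar K\le3K$. The constant $c_1$ is determined in Lemma 3.7 and does not depend on $c_0$.

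**Lemma 3.5.** *Suppose that $K$ is a graph form of size at most $\bar m$, where $k<\bar m\le M$. Then $K$ has a reduction whose coarse form is a graph form of size at most $\bar m/\sigma$. It can be computed with $\bar m\sigma^{O(1)}$ operations and one sparsification. The form to be sparsified has size at most $\bar m$, and its number $\tau$ of vertices satisfies $c_1\tau dL^2\le\bar m/(2\sigma)$.*

*Proof.* Give each edge $e$ the length $1/w_e$. For a spanning tree $T$, the *stretch* of $e=(i,j)$ is $w_e\,\mathrm{dist}_T(i,j)$. By [1], every connected weighted graph of size $\bar m$ has a spanning tree of total stretch $O(\bar mL^2)$, which can be found in $O(\bar mL^2)$ operations. Parallel edges are handled by subdividing all edges first.

Let the *mass* of a vertex be 1 plus the stretches of the edges at it. Put $s=c_2dL^4\sigma$, where $c_2$ is a large constant and $c_0\ge175c_2$. Then $175s\le k$.

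*Roots and branches.* Hang $T$ from any vertex and scan it upwards. Whenever the remaining subtree of a vertex has mass greater than $s$, mark that vertex and discard the subtree. Mark also the top vertex and all lowest common ancestors of marked vertices. The marked vertices are called *roots*. Their number is $\tau=O(\bar mL^2/s)$, so the stated bound on $\tau$ holds if $c_2$ is large.

After the roots are removed from $T$, each component has mass at most $s$ and is adjacent to one or two roots. Suppose a component is adjacent to two, and let $\pi$ be the path between them, of length $|\pi|$. The *load* of an edge of $\pi$ is the total weight of those edges that have an end in the component and whose tree path uses it. The sum over $\pi$ of load times length is at most $s$. We cut an edge of least load. Its load is at most $s/|\pi|$.

The resulting pieces of the components are called *branches*. Each branch $C$ has at most $s$ vertices and is attached to one root $r$ by one uncut tree edge. Put $r(i)=r$ for $i\in C$, and $r(r)=r$. An edge of $K$ is *inner* if both ends lie in one branch, and *outer* otherwise.

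Let an outer edge join $i\in C$ to $j$. Its tree path passes through $r$ or through the cut edge. In the first case $\mathrm{dist}_T(i,r)\le\mathrm{dist}_T(i,j)$. In the second case $\mathrm{dist}_T(i,r)\le\mathrm{dist}_T(i,j)+|\pi|$. Hence
$$\sum_{i\in C}\ \sum_{e\text{ outer, at }i}w_e\,\mathrm{dist}_T(i,r)\le2s. \tag{3.6}$$

*Moving the outer edges.* By orthogonal changes of coordinates at the vertices of the branches, we may assume that $O_e=I$ on the tree edges inside each branch and on its attaching edge. Let $F_C(x_C,x_r)$ be the sum of the terms of $K$ for these edges. Then $F=\sum_CF_C\le K$, and the Cauchy–Schwarz inequality gives
$$\|x_i-x_r\|^2\le\mathrm{dist}_T(i,r)\,F_C,\qquad i\in C. \tag{3.7}$$

Write $K=K_{\rm in}+K_{\rm out}$, where $K_{\rm out}$ consists of the outer edges and the vertex terms of the roots. Let $K_R$ arise from $K_{\rm out}$ when each $x_i$ is replaced by $x_{r(i)}$. It is a graph form on the roots. From (3.6) and (3.7),
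$$K_{\rm out}\le3K_R+6sF,\qquad K_R\le3K_{\rm out}+6sF .$$
Let $\bar K_R$ be a sparsifier of $K_R$, and put $\hat K=K_{\rm in}+6sF+3\bar K_R$. Then
$$K\le\hat K\le(60s+27)K. \tag{3.8}$$

*Clusters.* For each root $r$, pack $\{r\}$ and the branches of $r$ into clusters, closing a cluster as soon as it has at least $s$ vertices. This gives at most $\bar m/s+\tau$ clusters, each with at most $2s\le k$ vertices. Let $r(S)$ be the root to which $S$ belongs, and let $S(r)$ be the cluster that contains $r$.

Introduce blocks $y_S\in R^d$. In $\hat K$, replace $x_r$ by $y_S$ in each $F_C$ with $C\subset S$, and by $y_{S(r)}$ in $\bar K_R$. Call the result $\hat K(x,y)$. It equals $\hat K(x)$ at the point $\bar y$ given by $\bar y_S=x_{r(S)}$. Define
$$\begin{aligned}\tilde K(x,y)={}&2\hat K(x,y)+\bar m^{-1}\sum_Sy_S^TD_{r(S)}y_S\\&+\beta\Big(\sum_r\|x_r-y_{S(r)}\|^2+\sum_S\|y_S-y_{S(r(S))}\|^2\Big),\end{aligned}$$
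where $\beta$ is $4\bar m$ times the trace of $\hat K(0,\cdot)$.

The expression in parentheses is at least $\|y-\bar y\|^2/(2\bar m)$. Therefore
$$\tilde K(x,y)\ge2\hat K(x,y)+2\hat K(0,y-\bar y)\ge\hat K(x)\ge K(x).$$
By (3.8), we also have $\tilde K(x,\bar y)\le(120s+55)K(x)\le kK(x)$. So (2.3) holds.

Let the coarse form consist of $6\bar K_R$, the terms $\bar m^{-1}y_S^TD_{r(S)}y_S$, and the last sum multiplied by $\beta$. It is a graph form. Its size is at most $\bar m/(2\sigma)+2(\bar m/s+\tau)\le\bar m/\sigma$.

Every other term of $\tilde K$ involves a single cluster, and these terms make up the forms $K_S$. Each cluster contains a root or a branch with its attaching edge. Hence $K_S(0,\cdot)$ is positive definite. Distances in $T$ are obtained from lowest common ancestors, and all the remaining computations take $\bar m\sigma^{O(1)}$ operations. ∎

**Lemma 3.6.** *Suppose that a hierarchy of size $\bar m$ for $K$ consists of graph forms. Then a symmetric matrix $Z$ with $\frac12K^{-1}\le Z\le K^{-1}$ can be applied to a vector in $\bar m\sigma^{O(1)}$ operations.*

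*Proof.* By downward induction we construct such an operator for $A=K_\ell+D$, where $D$ is any positive semidefinite block diagonal matrix. On the last level we invert exactly.

On the other levels put $\tilde A=\tilde K_\ell+D$, which is positive definite. By (2.3), the $x$-block of $\tilde A^{-1}$ lies between $A^{-1}/k$ and $A^{-1}$. Eliminating the variables $x_S$ cluster by cluster leaves $K_{\ell+1}+D'$, where $D'$ is positive semidefinite and block diagonal. In the block factorization of $\tilde A^{-1}$, replace the inverse of this matrix by the operator from the next level. The $x$-block $Z_0$ of the result lies between $A^{-1}/(2k)$ and $A^{-1}$.

Then $2k$ Richardson steps give $Z=(I-(I-Z_0A)^{2k})A^{-1}$, which has the required bounds. Level $\ell$ is visited $(2k)^\ell$ times, and $(2k)^\ell m_\ell=(2\Gamma)^\ell\bar m\le\sigma^2\bar m$ by (2.4). ∎

**Lemma 3.7.** *Suppose that $K$ is a graph form of size at most $M$. With probability at least $1-1/M$, a hierarchy of size $M$ for $K$, consisting of graph forms, can be computed in $M\sigma^{O(1)}$ operations.*

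*Proof.* We proceed recursively in the size bound $\bar m$. If $\bar m\le k$, there is nothing to do. Otherwise we apply Lemma 3.5 and then treat the coarse form recursively. We must supply the sparsifier needed in that lemma. Below, "almost certainly" means with probability at least $1-M^{-c'}$, for a suitably large constant $c'$.

Fix a spanning tree of the form to be sparsified, which has $\tau$ vertices. Let $J_0$ be the set of its other edges. Let $J_{j+1}$ retain each element of $J_j$ independently with probability $\frac12$. Let $A_j$ consist of the vertex terms, the tree and the edges in $J_j$. For some $a=O(L)$, the set $J_a$ is almost certainly empty, and then $A_a$ is its own sparsifier.

For $e\in J_j$, let $L_e$ be the matrix of its term, and put
$$\pi_{je}=\min\{1,\mathrm{tr}(A_{j+1}^{-1}L_e)\}.$$
Then $L_e\le\pi_{je}A_j$. Let $A^e$ be the form with edge set $J_{j+1}\cup\{e\}$ in place of $J_{j+1}$. We claim that $\pi_{je}\le2\,\mathrm{tr}((A^e)^{-1}L_e)$. This is clear if $e\in J_{j+1}$. Otherwise it follows from $\sum\alpha/(1+\alpha)\ge\frac12\min\{1,\sum\alpha\}$, where $\alpha$ runs over the eigenvalues of $A_{j+1}^{-1}L_e$.

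Given $J_j$, the matrix $A^e$ is independent of the event $e\in J_{j+1}$. Hence
$$\mathbb E\sum_{e\in J_j}\pi_{je}\le4\,\mathbb E\sum_{e\in J_{j+1}}\mathrm{tr}(A_{j+1}^{-1}L_e)\le4\tau d. \tag{3.9}$$

Now let $j=a-1,\dots,0$, and suppose that a sparsifier $\bar A$ of $A_{j+1}$ is known. Its size is at most $\bar m/\sigma$. So we can compute a hierarchy for it recursively and obtain $Z$ from Lemma 3.6.

Factor $\bar A=Y^TY$ term by term. For a standard normal vector $\xi$, the vector $v=ZY^T\xi$ has covariance $Z\bar AZ$, which lies between $A_{j+1}^{-1}/12$ and $A_{j+1}^{-1}$. By the tail bound for weighted sums of squares of normal variables, the average of $v^TL_ev$ over $O(L)$ samples is almost certainly within a factor 2 of its mean, for all $e$. This gives numbers $\hat\pi_e$ with $\pi_{je}\le\hat\pi_e\le48\pi_{je}$.

Keep each $e\in J_j$ independently with probability $p_e=\min\{1,c_3L\hat\pi_e\}$, and divide its weight by $p_e$. Keep the tree and the vertex terms. We use the matrix Chernoff bound [16]. It states that if independent positive semidefinite matrices of order $\tau d$ are each at most $\delta A$, and their sum has mean $A$, then the sum lies between $\frac12A$ and $\frac32A$ except with probability $2\tau d\,e^{-1/(12\delta)}$. Splitting the deterministic terms into small parts, we may take $\delta=1/(c_3L)$. For large $c_3$, twice the sampled form therefore lies almost certainly between $A_j$ and $3A_j$.

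By (3.9), $\sum_j\sum_e\pi_{je}\le16a\tau d$ with probability at least $\frac34$. In that case all samples almost certainly have size $O(\tau dL^2)$, and this fixes $c_1$. We abandon the attempt as soon as a larger sample appears. Almost certainly one of $O(L)$ attempts is completed, and it yields a sparsifier of $A_0$.

Thus a call of size $\bar m$ uses $\bar m\sigma^{O(1)}$ operations and $O(L^2)$ calls of size $\bar m/\sigma$. For large $c_0$, the number of these calls is at most $\sigma/2$. So the total work is $M\sigma^{O(1)}$, and there are at most $2M$ calls in all. A union bound gives the stated probability. ∎

**Theorem 3.8.** *Suppose that $H$ is given in the form* (1.3), *that $B$ satisfies* (1.2), *that the Assumption holds, and that $0<\varepsilon<1$. Then, with probability at least $1-1/m$, a point $x\in\Omega$ with $f(x)-f^*\le\varepsilon G$ is computed within the operation count* (1.4).

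*Proof.* For a nonzero block with $i<j$, write $B_{ij}=-wU_1\Theta U_2^T$. Here $w=\|B_{ij}\|_2$, the matrices $U_1,U_2$ are orthogonal, and $\Theta$ is diagonal with entries in $[0,1]$. If $\xi$ is uniform on $[-1,1]$, the matrix $\mathrm{diag}(\mathrm{sign}(\Theta_{aa}-\xi))$ has mean $\Theta$ and takes at most $d+1$ values with positive probability. So $-B_{ij}/w$ is a convex combination of at most $d+1$ orthogonal matrices. Consequently
$$w\|x_i\|^2+w\|x_j\|^2+2x_i^TB_{ij}x_j$$
is a sum of at most $d+1$ edge terms. By (1.2), what remains of $B$ is block diagonal and positive semidefinite.

Add the form $\delta\sum_i\|x_i\|^2+\delta\sum_{i<t}\|x_i-x_{i+1}\|^2$ to $B$. We choose $\delta>0$ so small that $f$ increases by at most $\varepsilon G/2$ on $\Omega$. The result is a graph form $K_0$ of size at most $M$. Lemma 3.7 gives a hierarchy $K_0,\dots,K_h$.

The perturbed Hessian is the matrix of
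$$Q_0(x)=K_0(Ex)+\Big\|\sum_iV_ix_i\Big\|^2 .$$
To reduce $Q_0$, use the clusters of $K_0$ and auxiliary blocks $(y_S,\eta_S)\in R^{2d}$. Put
$$Q_S=K_S(E_Sx_S,y_S)+M\Big\|\eta_S-\sqrt2\sum_{i\in S}V_ix_i\Big\|^2,\qquad Q_1=K_1(y)+\Big\|\sum_S\eta_S\Big\|^2 .$$
There are at most $M$ clusters. By the Cauchy–Schwarz inequality, the terms containing $\eta$ therefore add up to at least $\|Vx\|^2$. For a suitable $\eta$ they add up to $2\|Vx\|^2$. So (2.3) holds, and $Q_S(0,\cdot)$ is positive definite.

The form $Q_1$ has the same shape as $Q_0$, with coordinate projections in place of $E_i$ and $V_i$. Repeating the construction gives a hierarchy of size $M$ for $Q_0$.

Apply Theorem 3.4 to the perturbed problem, with $2G$ and $\varepsilon/4$ in place of $G$ and $\varepsilon$. The result has error at most $\varepsilon G$ for the original problem. The work is $M\sigma^{O(1)}\log(2/\varepsilon)$, which by (2.2) is bounded by (1.4). ∎

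For the original problem we obtain the following statement.

**Corollary 3.9.** *Suppose that $\Omega$ is a box and that $H$ is block diagonally dominant, or more generally is given as in* (1.3). *Then, with probability at least $1-1/m$, a feasible point with*
$$f(x)-f^*\le\varepsilon\big(\max_\Omega f-f^*\big)$$
*is found in $m^{1+o(1)}\log(2/\varepsilon)$ operations whenever $d=m^{o(1)}$. For every fixed $\gamma\in(0,1)$ and all $d$, the count is $O\big(m^{1+\gamma}d^{O(1/\gamma)}\log(2/\varepsilon)\big)$.*

*Proof.* Use (2.1) in Theorem 3.8. For the last assertion, apply the inequality of arithmetic and geometric means to the exponent in (1.4). ∎

If $H$ is positive definite, then $\|x-x^*\|^2\le2\varepsilon G/\lambda_{\min}(H)$. So the conditioning enters only through a logarithm, even when accuracy in $x$ is required.

We conclude with examples that indicate the scope of the result. No numerical experiments have been made, and the constants were chosen to simplify the proofs.

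*The matrices of* [18]. The test matrices $\alpha I+vv^T$ have the form (1.3) for every $\alpha\ge0$. Next, suppose that the blocks $H_{ii}$ are positive definite of order $d$, and that positive numbers $\omega_i$ are known with
$$\sum_{j\ne i}\|H_{ii}^{-1/2}H_{ij}H_{jj}^{-1/2}\|_2\,\omega_j\le\omega_i .$$
Then (1.3) holds with $E_i=H_{ii}^{1/2}/\omega_i$ and $V=0$. This covers symmetric nonsingular M-matrices. If the numbers $\omega_i$ are not given, finding them is a scalar M-matrix scaling problem, for which see [2].

*Growing blocks.* Let $H$ be any positive semidefinite matrix with an elimination tree of height $d$, so that its nonzero entries join only ancestors and descendants. A matrix of bandwidth $w$ has such a tree with $d=O(w\log n)$. Cholesky elimination from the leaves writes $x^THx$ as a sum of squares, each involving one node and its ancestors.

Give every node a block in $R^d$, whose $a$-th coordinate is a copy of its ancestor at depth $a$, the node itself included. The remaining coordinates are dummies in $[-1,1]$. Join a node $i$ at depth $p$ to each child $j$ by the term $\beta^{2p+1}\|E_0(x_i-x_j)\|^2$, where $E_0=\mathrm{diag}(\beta^{-1},\dots,\beta^{-d})$. Coordinates $a\le p$ are then coupled with weight at least $\beta$, and the others with weight at most $1/\beta$.

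The new problem has the form (1.3) and tends to the original one as $\beta\to\infty$, while (1.4) is independent of $\beta$. Thus growing blocks, together with the absence of a condition number, bring in problems with no diagonal dominance at all. For this subclass, [8, 9] give better bounds by other means.

*The splitting condition of* [18]. The convergence proof in [18] needs only that $H$ and $2H_1-H$ be positive definite, where $H_1$ is the block diagonal part of $H$. For any positive definite $A$ with $\|A\|_2\le1$, the matrix
$$\begin{pmatrix}I&A-I\\A-I&I\end{pmatrix}$$
has this property with scalar blocks. If $b,l,u$ are duplicated, its solution consists of two copies of the solution for $A$. An extension of Corollary 3.9 to that condition would therefore cover every sparse positive definite matrix. Even for linear systems, modest enlargements of the class of Laplacians are known to be as hard as the general case [10].

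## References

[1] I. Abraham, O. Neiman, Using petal-decompositions to build a low stretch spanning tree, *SIAM J. Comput.*, **48** (2019), 227–248.

[2] A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford, Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, *Proc. SODA*, 2019.

[3] B. Awerbuch, R. Kleinberg, Online linear optimization and adaptive routing, *J. Comput. System Sci.*, **74** (2008), 97–114.

[4] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, *Proc. FOCS*, 2022.

[5] L. Chen, R. Peng, D. Wang, $\ell_2$-norm flow diffusion in near-linear time, *Proc. FOCS*, 2021; arXiv:2105.14629.

[6] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, *Proc. ITCS*, 2015.

[7] M.B. Cohen, A. Mądry, D. Tsipras, A. Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods, *Proc. FOCS*, 2017; arXiv:1704.02310.

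[8] S. Dong, Y.T. Lee, G. Ye, A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path, *Proc. STOC*, 2021.

[9] Y. Gu, Z. Song, L. Zhang, Faster algorithms for structured linear and kernel support vector machines, arXiv:2307.07735.

[10] R. Kyng, P. Zhang, Hardness results for structured linear systems, *Proc. FOCS*, 2017.

[11] R. Kyng, Y.T. Lee, R. Peng, S. Sachdeva, D.A. Spielman, Sparsified Cholesky and multigrid solvers for connection Laplacians, *Proc. STOC*, 2016.

[12] A. Mądry, Fast approximation algorithms for cut-based problems in undirected graphs, *Proc. FOCS*, 2010.

[13] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[14] D.A. Spielman, N. Srivastava, Graph sparsification by effective resistances, *SIAM J. Comput.*, **40** (2011), 1913–1926.

[15] D.A. Spielman, S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, *SIAM J. Matrix Anal. Appl.*, **35** (2014), 835–885.

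[16] J.A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.*, **12** (2012), 389–434.

[17] A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, *Proc. STOC*, 2025; arXiv:2504.20619.

[18] Z. Wei, Subspace search method for quadratic programming with box constraints, *J. Comput. Math.*, **17** (1999), 307–314.
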